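# LONG HORIZON BEHAVIOR OF DIRECTIONALLY SPARSE PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a tracking problem for the heat equation with a monotone nonlinearity $a$, in dimension at most three. The target does not depend on time, and the cost contains a Tikhonov term and the directional sparsity term $\alpha\sqrt T\,\|u\|_{L^1(\Omega;L^2(0,T))}$. We ask whether the solutions approach a solution of the steady sparse problem as $T\to\infty$. If $\alpha\sup|a''|<1$, they do so for every target and every initial state, provided the Tikhonov parameter is below an explicit bound depending on the target. Outside an initial and a final layer the distance is $O(1/T)$, and this order cannot be improved even for the linear equation. If $\alpha\sup|a''|>1$, there is an open set of targets for which, for all small Tikhonov parameters, a periodic control beats every steady one and the optimal controls do not settle. This second result needs a growth condition, which covers all non-affine subquadratic nonlinearities and, in dimension three, $a(y)=y^3$.

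*2020 Mathematics Subject Classification.* Primary: 49K20, 35K58; Secondary: 49J52, 49N20.

*Key words and phrases.* Optimal control, semilinear parabolic equations, directional sparsity, turnpike property, periodic controls.

## 1. Introduction.

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded domain with boundary $\Gamma$. For $T\ge1$ we write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. We deal with the problem

$$\text{(P}_T)\qquad\min_{u\in L^\infty(Q)}J_T(u)=\frac12\int_Q(y_u-y_d)^2\,dx\,dt+\frac\nu2\int_Qu^2\,dx\,dt+\mu\int_\Omega\|u(x)\|_{L^2(0,T)}\,dx,$$

where $y_u$ solves

$$\partial_ty-\Delta y+a(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega.\tag{1}$$

This is the problem of Casas, Mateos and Rösch [7], with autonomous data. An optimal control $\bar u$ acts only on the set $\Omega_{\bar u}=\{x:\|\bar u(x)\|_{L^2(0,T)}\ne0\}$, which is the same at all times and can be read as a layout of actuators.

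Such a layout is meant to serve for a long time, so it is natural to ask whether it can be computed from a steady problem. The three terms of $J_T$ have the same order in $T$ on time-independent controls exactly when $\mu$ is of order $\sqrt T$. We therefore take

$$\mu=\alpha\sqrt T,\qquad\alpha>0.$$

The steady counterpart of (P$_T$) is then the sparse elliptic problem of [15, 5],

$$\text{(P}_*)\qquad\min_{u\in L^2(\Omega)}J_*(u)=\int_\Omega\Big(\frac12(y-y_d)^2+\frac\nu2u^2+\alpha|u|\Big)dx,$$

subject to

$$-\Delta y+a(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{2}$$

We show that the answer is governed by the product $\alpha\kappa$, where

$$\kappa=\sup_{s\in\mathbb R}|a''(s)|\in[0,+\infty].$$

- If $\alpha\kappa<1$, then for any target and small $\nu$ the solutions of (P$_T$) stay within $C(e^{-\gamma t}+e^{-\gamma(T-t)}+1/T)$ of the solution of (P$_*$); see Theorem 3.1.
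- The term $1/T$ cannot be replaced by $o(1/T)$, already for the linear equation; see Theorem 3.5. Thus the usual exponential turnpike estimate is false for (P$_T$).
- If $\alpha\kappa>1$ and Assumption 3 below holds, there are targets for which steady operation is not optimal for any small $\nu$; see Theorem 4.1.

For instance, the transition for $a(y)=y+\sin y$ occurs exactly at $\alpha=1$. For $a(y)=y^3$ and $n=3$, every $\alpha>0$ lies above it.

Directional sparsity was introduced in [11]. Optimality conditions for semilinear equations were obtained in [6], and finite element error estimates in [7, 8]. The horizon is fixed in all these works and, to our knowledge, the limit $T\to\infty$ has not been studied for this functional.

For quadratic costs, the exponential turnpike property was proved in [13] for linear equations. Semilinear heat equations were treated in [14, 9, 12] under smallness or locality assumptions, and nonsmooth tracking terms in [10]. The closest result on large targets is due to Pighin [12]: when $\mu=0$ and the control acts on the whole domain, the averaged optimal value converges to the steady one. Theorem 4.1 shows that sparsity destroys this property, although the control is still allowed to act everywhere. A term of order $1/T$ appears in the linear turnpike theorem of Trélat [16], for smooth finite dimensional problems with monotone coordinates. Here the quantities $\int_0^tu^2(x,s)\,ds$, $x\in\Omega$, play a similar role.

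Three ideas in the proofs come from earlier work. Rewriting the cost by means of the steady adjoint state is the dissipativity argument of turnpike theory; see [17]. That a bound on the adjoint state certifies global optimality was shown for elliptic problems in [1]. Testing a steady state with small harmonic perturbations is the frequency criterion of [2].

Section 2 collects the optimality conditions and a bound for the steady adjoint state. Section 3 treats the case $\alpha\kappa<1$. The difficulty there is that the sparsity term is not additive in time, so the restriction of an optimal control to a subinterval need not be optimal. Section 4 treats the case $\alpha\kappa>1$, where a periodic control has to be compared with the global minimum of the nonconvex problem (P$_*$).

Our hypotheses are the following. The first two are in force everywhere, and the third is used only in Section 4.

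*Assumption 1.*— Either $\Omega$ is convex or $\Gamma$ is $C^{1,1}$. Moreover, $\nu>0$, $y_0\in L^\infty(\Omega)\cap H_0^1(\Omega)$ and $y_d\in L^2(\Omega)$.

*Assumption 2.*— $a\in C^3(\mathbb R)$, $a(0)=0$ and $a'\ge0$.

*Assumption 3.*— One of the following conditions holds:

$$\text{(G1)}\quad\kappa_\infty:=\limsup_{|s|\to\infty}\frac{2|a(s)|}{s^2}<\kappa;\qquad\qquad\text{(G2)}\quad n=3\ \text{ and }\ \liminf_{|s|\to\infty}\frac{|a(s)|}{|s|^3}>0.$$

**Remark 1.** The inequality $\kappa_\infty\le\kappa$ is always true, so (G1) excludes only equality. It holds for every non-affine $a$ with $a(s)=o(s^2)$ at infinity. Condition (G2) implies $\kappa=+\infty$. We do not decide the case $\alpha\kappa=1$, nor the case $\alpha\kappa>1$ without Assumption 3, which includes $a(y)=y^3$ for $n\le2$.

## 2. Optimality conditions and analysis of the steady problem.

We denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the scalar product and the norm of $L^2(\Omega)$, and by $\|\cdot\|_\infty$ the norm of $L^\infty(\Omega)$. Time averages are written

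$$\langle f\rangle(x)=\frac1T\int_0^Tf(x,t)\,dt.$$

With this notation the sparsity term equals $\alpha T\int_\Omega\langle u^2\rangle^{1/2}dx$.

Let $2\Lambda$ be the first Dirichlet eigenvalue of $-\Delta$. Suppose that $\partial_tz-\Delta z+cz=f$ with zero boundary values and a bounded coefficient $c\ge0$. Comparison with the heat semigroup gives, for $s<t$,

$$\|z(t)\|\le e^{-\Lambda(t-s)}\|z(s)\|+\int_s^te^{-\Lambda(t-\tau)}\|f(\tau)\|\,d\tau,\tag{3}$$

$$\|z(t)\|_\infty\le Ce^{-\Lambda(t-s)}\|z(s)\|_\infty+C\int_s^t(t-\tau)^{-n/4}e^{-\Lambda(t-\tau)}\|f(\tau)\|\,d\tau,\tag{4}$$

where $C$ depends only on $\Omega$. Both kernels are integrable on $(0,\infty)$. These estimates apply to the difference of two states and, after reversing time, to adjoint equations.

Define $m(s)=0$ for $s\le\alpha^2$ and $m(s)=\frac1\nu(1-\alpha/\sqrt s)$ for $s>\alpha^2$. This function is Lipschitz and $0\le m\le1/\nu$. The function

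$$\Psi(s)=m(s^2)s=\frac1\nu(|s|-\alpha)^+\operatorname{sign}s$$

is Lipschitz and nondecreasing. The next statement is contained in [7, Theorems 2.1, 3.2 and 3.3, and formulas (25)–(26)], with $(\hat p,\hat q)=(\infty,2)$.

**Theorem 2.1.** *Problem* (P$_T$) *has a global solution. If $\bar u$ is one, its state $\bar y$ and the solution $\bar\varphi$ of*

$$-\partial_t\bar\varphi-\Delta\bar\varphi+a'(\bar y)\bar\varphi=\bar y-y_d\ \text{ in }Q,\qquad\bar\varphi=0\ \text{ on }\Sigma,\qquad\bar\varphi(T)=0\tag{5}$$

*belong to $L^\infty(Q)\cap H^{2,1}(Q)$, and*

$$\bar u=-m(\langle\bar\varphi^2\rangle)\,\bar\varphi,\qquad\Omega_{\bar u}=\{\langle\bar\varphi^2\rangle>\alpha^2\}.\tag{6}$$

From now on, solution means global solution. Problem (P$_*$) has a solution $u_*$ by the direct method. Its state $y_*$ and adjoint state $\varphi_*$ lie in $H^2(\Omega)\cap H_0^1(\Omega)\subset C(\bar\Omega)$. The standard first order conditions (cf. [5]) read

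$$-\Delta\varphi_*+a'(y_*)\varphi_*=y_*-y_d,\qquad\varphi_*+\nu u_*+\alpha\lambda_*=0,\qquad|\lambda_*|\le1,\quad\lambda_*u_*=|u_*|.\tag{7}$$

In particular, $u_*=-\Psi(\varphi_*)$ is bounded. The sparsity term keeps $\varphi_*$ almost below $\alpha$ when $\nu$ is small.

**Lemma 2.2.** *Every solution of* (P$_*$) *satisfies $\|\varphi_*\|_\infty\le\alpha+\nu^{(4-n)/8}\|y_d\|$.*

*Proof.* From $J_*(u_*)\le J_*(0)$ we see that $\|y_*-y_d\|$ and $\sqrt\nu\|u_*\|$ are at most $\|y_d\|$. The function $z=(|\varphi_*|-\alpha)^+=\nu|u_*|$ has compact support in $\Omega$. We extend all functions by zero. Kato's inequality and (7) give

$$-\Delta z+\nu^{-1/2}z\le f:=|y_*-y_d|+\sqrt\nu\,|u_*|\quad\text{in }\mathbb R^n,\qquad\|f\|\le2\|y_d\|.$$

Hence $z\le G*f$, where $G>0$ is the decaying fundamental solution of $-\Delta+\nu^{-1/2}$. By Plancherel's theorem, $\|G\|_{L^2(\mathbb R^n)}^2=c_n\nu^{(4-n)/4}$ with $c_1=\frac14$, $c_2=\frac1{4\pi}$ and $c_3=\frac1{8\pi}$. The Cauchy–Schwarz inequality concludes the proof. □

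Given $Y\in H^2(\Omega)\cap H_0^1(\Omega)$, we set

$$U=-\Delta Y+a(Y),\qquad A_Y=-\Delta+a'(Y),\qquad R(w)=a(Y+w)-a(Y)-a'(Y)w.$$

The following identity is used on both sides of the threshold.

**Lemma 2.3.** *Let $\phi\in H^2(\Omega)\cap H_0^1(\Omega)$ satisfy $A_Y\phi=Y-y_d$. Let $y\in L^\infty(Q)\cap H^{2,1}(Q)$ vanish on $\Sigma$, and put $u=\partial_ty-\Delta y+a(y)$ and $w=y-Y$. Then*

$$\frac12\int_Q(y-y_d)^2=\frac T2\|Y-y_d\|^2+\int_Q\Big(\frac12w^2-\phi R(w)+\phi(u-U)\Big)-(\phi,w(T)-w(0)).$$

*Proof.* Expand the square and use $(Y-y_d,w)=(\phi,A_Yw)$ together with $A_Yw=u-U-R(w)-\partial_tw$. □

## 3. Turnpike estimate below the threshold.

In this section $C$ and $c$ denote positive constants that may depend on $\Omega,a,\alpha,\nu,y_d$ and $y_0$. They do not depend on $T$ or on the chosen solution of (P$_T$).

**Theorem 3.1.** *Assume that*

$$\kappa\big(\alpha+\nu^{(4-n)/8}\|y_d\|\big)<1.\tag{8}$$

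*Then* (P$_*$) *has a unique solution. There exist $C,\gamma>0$ such that, for every $T\ge1$, every solution $\bar u$ of* (P$_T$) *and every $t\in[0,T]$,*

$$\|\bar y(t)-y_*\|_\infty+\|\bar\varphi(t)-\varphi_*\|_\infty+\|\bar u(t)-u_*\|_\infty\le C\Big(e^{-\gamma t}+e^{-\gamma(T-t)}+\frac1T\Big).\tag{9}$$

*Moreover, $|J_T(\bar u)-TJ_*(u_*)|\le C$ and*

$$\{\varphi_*^2>\alpha^2+C/T\}\subset\Omega_{\bar u}\subset\{\varphi_*^2>\alpha^2-C/T\}.\tag{10}$$

If $\alpha\kappa<1$, condition (8) holds for any given target when $\nu$ is small. For a linear equation it always holds.

### 3.1. Proof of the estimate.

We assume (8) and fix a solution $u_*$ of (P$_*$). By Lemma 2.2,

$$\theta:=1-\kappa\|\varphi_*\|_\infty>0.$$

For a control $u$ we write $w=y_u-y_*$ and $v=u-u_*$. Lemma 2.3 with $Y=y_*$ and $\phi=\varphi_*$, combined with (7), gives

$$J_T(u)-TJ_*(u_*)=\int_0^T\ell(w,v)\,dt+D(u)-(\varphi_*,w(T)-w(0)),\tag{11}$$

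where

$$\ell(w,v)=\int_\Omega\Big(\frac12w^2-\varphi_*R(w)+\frac\nu2v^2\Big)dx,\qquad D(u)=\alpha T\int_\Omega\big(\langle u^2\rangle^{1/2}-\lambda_*\langle u\rangle\big)dx\ge0.$$

Since $|R'(w)|\le\kappa|w|$, we have

$$\begin{gathered}\frac\theta2\|w\|^2+\frac\nu2\|v\|^2\le\ell(w,v)\le\|w\|^2+\frac\nu2\|v\|^2,\\ |\ell(w,v)-\ell(\tilde w,v)|\le2(\|w\|+\|\tilde w\|)\|w-\tilde w\|.\end{gathered}\tag{12}$$

The same computation for a solution of (2) gives $J_*(u)-J_*(u_*)\ge\frac\nu2\|u-u_*\|^2$. This proves the uniqueness of $u_*$.

In the rest of the section, $w=\bar y-y_*$, $v=\bar u-u_*$ and $p=\bar\varphi-\varphi_*$. Then

$$\partial_tw-\Delta w+c_1w=v,\qquad-\partial_tp-\Delta p+c_2p=qw,\qquad w(0)=y_0-y_*,\quad p(T)=-\varphi_*,\tag{13}$$

with

$$c_1=\int_0^1a'(y_*+sw)\,ds,\qquad c_2=a'(\bar y),\qquad q=1-\varphi_*\int_0^1a''(y_*+sw)\,ds.$$

Note that $c_1,c_2\ge0$, $|c_1-c_2|\le\frac\kappa2|w|$ and $\theta\le q\le2$. Setting $m_T=m(\langle\bar\varphi^2\rangle)$ and $m_*=m(\varphi_*^2)$, we get from (6)

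$$v=-m_Tp-(m_T-m_*)\varphi_*=-m_*p-(m_T-m_*)\bar\varphi.\tag{14}$$

**Lemma 3.2.** *The functions $w,p,v$ are bounded in $L^\infty(Q)$ independently of $T$, and*

$$|J_T(\bar u)-TJ_*(u_*)|+\int_0^T\big(\|w\|_\infty^2+\|p\|_\infty^2+\|v\|^2\big)dt\le C.$$

*Proof.* By (3), the state of the constant control $u_*$ converges exponentially to $y_*$. Since $D(u_*)=0$, (11) gives $J_T(\bar u)\le J_T(u_*)\le TJ_*(u_*)+C$. Again by (3),

$$\sup_t\|w(t)\|\le C(1+\|v\|_{L^2(Q)}).$$

Inserting both facts in (11) and using (12), we obtain

$$\theta\|w\|_{L^2(Q)}^2+\nu\|v\|_{L^2(Q)}^2\le C(1+\|v\|_{L^2(Q)}).$$

So $\|w\|_{L^2(Q)}$, $\|v\|_{L^2(Q)}$ and $\sup_t\|w(t)\|$ are bounded, and (11) also yields the lower bound for $J_T(\bar u)$.

Now (4) bounds $p$ in $L^\infty(Q)$. Then (6) bounds $v$, and (4) bounds $w$. The integral estimates for $\|w\|_\infty$ and $\|p\|_\infty$ follow from (4), (13) and Young's inequality for convolutions. □

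Lemma 3.2 only bounds the time averages by $CT^{-1/2}$. We gain a full power of $T$ because the averages solve the steady optimality system up to quadratic and boundary terms.

**Lemma 3.3.** *We have*

$$\|\langle v\rangle\|_\infty+\|\langle\bar\varphi^2\rangle-\varphi_*^2\|_\infty+\|m_T-m_*\|_\infty\le\frac CT.$$

*Proof.* Put $W=\langle w\rangle$, $P=\langle p\rangle$, $A=A_{y_*}$ and $q_*=1-\varphi_*a''(y_*)\ge\theta$. By Lemma 3.2,

$$0\le\langle\bar\varphi^2\rangle-(\varphi_*+P)^2\le\langle p^2\rangle\le C/T.\tag{15}$$

Averaging (6) and using that $m$ is Lipschitz, we infer

$$\|\langle v\rangle+\Psi(\varphi_*+P)-\Psi(\varphi_*)\|_\infty\le C/T.\tag{16}$$

Since $w$ is bounded and $a\in C^3$, the equations (13) imply the pointwise estimate

$$|\partial_tw+Aw-v|+|-\partial_tp+Ap-q_*w|\le C(w^2+p^2).$$

We average in time and use Lemma 3.2 and (16) to get

$$AW=-[\Psi(\varphi_*+P)-\Psi(\varphi_*)]+r_1,\qquad AP=q_*W+r_2,\qquad\|r_i\|_\infty\le C/T.$$

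The second equation gives $\|P\|_\infty\le C(\|W\|+1/T)$. The identity $(AW,P)=(W,AP)$ and the monotonicity of $\Psi$ give

$$\theta\|W\|^2\le(r_1,P)-(r_2,W)\le\frac CT\Big(\|W\|+\frac1T\Big).$$

Hence $\|W\|+\|P\|_\infty\le C/T$, and the assertion follows from (15) and (16). □

Next we exclude excursions in the middle of the time interval. We use a competitor that does not increase the nonlocal term $D$.

**Lemma 3.4.** *There exists $L\ge4$, independent of $T$, such that $\kappa\|p(t)\|_\infty\le\theta$ whenever $T\ge L^2$ and $L\le t\le T-2L$.*

*Proof.* Let $L\ge4$ and $T\ge L^2$. The constants in this proof do not depend on $L$. By Lemma 3.2 there are $t_1\in(0,L)$ and $t_2\in(T-L,T)$ with $\|w(t_i)\|\le CL^{-1/2}$.

Let $\tilde u$ equal the time average of $\bar u$ over $(t_1,t_2)$ on that interval, and $\tilde u=\bar u$ elsewhere. Then $\langle\tilde u\rangle=\langle\bar u\rangle$ and $\langle\tilde u^2\rangle\le\langle\bar u^2\rangle$, so $D(\tilde u)\le D(\bar u)$.

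Put $\tilde v=\tilde u-u_*$ and $\tilde w=y_{\tilde u}-y_*$. Since $t_2-t_1\ge T/2$, Lemmas 3.2 and 3.3 give, on $(t_1,t_2)$,

$$\|\tilde v\|\le\frac2T\big(T\|\langle v\rangle\|+\sqrt{2L}\,\|v\|_{L^2(Q)}\big)\le\frac{C\sqrt L}T.$$

We have $\tilde w=w$ on $[0,t_1]$, and (3) implies

$$\begin{aligned}\|\tilde w(t)\|&\le CL^{-1/2}e^{-\Lambda(t-t_1)}+C\sqrt L/T&&\text{on }[t_1,t_2],\\ \|\tilde w(t)-w(t)\|&\le CL^{-1/2}e^{-\Lambda(t-t_2)}&&\text{on }[t_2,T].\end{aligned}$$

From $J_T(\bar u)\le J_T(\tilde u)$, (11) and (12) we now deduce

$$\int_{t_1}^{t_2}\ell(w,v)\,dt\le\int_{t_1}^{t_2}\ell(\tilde w,\tilde v)\,dt+CL^{-1/2}\le C\Big(\frac1L+\frac LT+L^{-1/2}\Big)\le CL^{-1/2}.$$

By (12) and (3), $\|w(t)\|\le CL^{-1/4}$ on $[t_1,t_2]$. Applying (4) backward from $t_2$, we get $\|p(t)\|_\infty\le C(L^{-1/4}+e^{-\Lambda L})$ on $[L,T-2L]$. It remains to take $L$ large. □

*Proof of Theorem 3.1.* The estimate for the optimal value is in Lemma 3.2, and (10) follows from (6) and Lemma 3.3. To prove (9), fix $L$ as in Lemma 3.4. For $T\le L^2$ the claim follows from Lemma 3.2, so let $T>L^2$.

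On $I=[L,T-2L]$, the relations (13), (14) and Lemmas 3.3 and 3.4 give

$$\frac d{dt}(w,p)=(v,p)-(qw,w)+((c_2-c_1)w,p)\le\frac CT\|p\|-\frac\theta2\|w\|^2.$$

The equation for $p$ gives $-\frac d{dt}\|p\|^2+\Lambda\|p\|^2\le C\|w\|^2$. Put $N=\|w\|^2+\|p\|^2$ and $H=(w,p)-\varepsilon\|p\|^2$, with a small fixed $\varepsilon>0$. Then

$$H'+cN\le CT^{-2}\quad\text{and}\quad|H|\le CN\qquad\text{on }I.$$

Fix $t\in[0,T]$, multiply the first inequality by $\varrho(s)=e^{-2\gamma|s-t|}$ and integrate by parts. We obtain

$$c\int_I\varrho N\,ds\le C\gamma\int_I\varrho N\,ds+C\big(\varrho(L)+\varrho(T-2L)\big)+\frac C{\gamma T^2}.$$

We choose $\gamma\in(0,\Lambda/2]$ so small that the first term on the right can be absorbed.

Let $\epsilon_T(t)=e^{-\gamma t}+e^{-\gamma(T-t)}+1/T$. On $[0,L]\cup[T-2L,T]$ we have $\varrho\le C\epsilon_T(t)^2$ and $N\le C$. Using also $\|v\|\le C(\|p\|+1/T)$, we arrive at

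$$\int_0^Te^{-2\gamma|s-t|}\big(\|w\|^2+\|p\|^2+\|v\|^2\big)ds\le C\epsilon_T(t)^2.$$

By (3) and the Cauchy–Schwarz inequality, $\|w(t)\|+\|p(t)\|\le C\epsilon_T(t)$. Hence $\|v(t)\|\le C\epsilon_T(t)$ as well. Finally, $\epsilon_T(s)\le e^{\gamma|s-t|}\epsilon_T(t)$, so (4) gives the same bound for $\|w(t)\|_\infty$ and $\|p(t)\|_\infty$. The bound for $\|v(t)\|_\infty$ follows from (14). □

### 3.2. Sharpness of the order $1/T$.

The initial and final layers change the coefficient $m_T$ in (6), and this coefficient acts at all times. The next theorem shows that the effect is really present.

**Theorem 3.5.** *Assume that $a$ is linear and $u_*\ne0$. Let $e_1>0$ be a first Dirichlet eigenfunction of $-\Delta$. For every $y_0$ and for all $\sigma\in\mathbb R$ with at most two exceptions, the solutions of* (P$_T$) *with initial state $y_0+\sigma e_1$ satisfy*

$$\limsup_{T\to\infty}\ T\inf_{0\le t\le T}\big(\|\bar u(t)-u_*\|+\|\bar\varphi(t)-\varphi_*\|\big)>0.$$

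*Proof.* Set $\delta_T=T\|m_T-m_*\|$. For large $T$, Lemma 3.3 shows that $m_T=m_*=0$ where $|\varphi_*|\le\alpha/2$. Then (14) gives $\delta_T\le CT(\|v(t)\|+\|p(t)\|)$ for every $t$. So it suffices to prove that $\delta_T\to0$ cannot hold for three values of $\sigma$.

Let $A=A_{y_*}$, and let $S$ be the solution operator of $\partial_t+A$ on $L^2(Q)$ with zero initial value. By (3), the norm of $\mathcal K=S^*S$ is bounded independently of $T$. The same is true of

$$(I+\mathcal Km_*)^{-1}=I-\mathcal K\sqrt{m_*}\,\big(I+\sqrt{m_*}\,\mathcal K\sqrt{m_*}\big)^{-1}\sqrt{m_*},$$

because $\sqrt{m_*}\,\mathcal K\sqrt{m_*}$ is nonnegative. From (13) and (14),

$$(I+\mathcal Km_*)p=g-\mathcal K[(m_T-m_*)\bar\varphi],\qquad g=S^*[e^{-tA}w(0)]-e^{-(T-t)A}\varphi_*.$$

Thus $\hat p=(I+\mathcal Km_*)^{-1}g$ is bounded in $L^2(Q)$, and $\|p-\hat p\|_{L^2(Q)}\le C\delta_T/\sqrt T$. For the functional

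$$\Phi(z)=\int_Qm_*(2\varphi_*z+z^2)\,dx\,dt$$

this gives $|\Phi(p)-\Phi(\hat p)|\le C\delta_T$.

For $s,s'$ in a bounded interval we have $m(s)|s'-s|\le C|m(s')-m(s)|$. This is immediate if one of them is at most $\alpha^2$, and otherwise it follows from the positive lower bound for $m'$. Therefore

$$|\Phi(p)|=T\Big|\int_\Omega m_*\big(\langle\bar\varphi^2\rangle-\varphi_*^2\big)dx\Big|\le C\delta_T,\qquad\text{and hence}\qquad|\Phi(\hat p)|\le C\delta_T.$$

Now $\Phi(\hat p)$ is a quadratic polynomial in $\sigma$. Its leading coefficient is $\|\sqrt{m_*}\,p_1\|_{L^2(Q)}^2$, where $(I+\mathcal Km_*)p_1=g_1:=S^*[e^{-tA}e_1]$. If $Ae_1=be_1$, then

$$g_1(t)=e_1\int_t^Te^{-b(2s-t)}ds\ge c\,e_1\qquad\text{for }0\le t\le1/2.$$

Since $\sqrt{m_*}\,g_1=(I+\sqrt{m_*}\,\mathcal K\sqrt{m_*})\sqrt{m_*}\,p_1$ and $m_*\not\equiv0$, the leading coefficient has a positive lower bound independent of $T$. By Lagrange interpolation, these polynomials cannot tend to zero at three different points. □

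## 4. Persistent oscillation above the threshold.

**Theorem 4.1.** *Suppose that $\alpha\kappa>1$ and that Assumption 3 holds. Then there exist a nonempty open set $\mathcal O\subset L^2(\Omega)$ and numbers $\nu_0,\delta>0$ with the following property. For every $y_d\in\mathcal O$, every $\nu\in(0,\nu_0]$ and every $y_0$,*

$$\limsup_{T\to\infty}\frac1T\min\text{(P}_T)\le\min\text{(P}_*)-\delta.\tag{17}$$

*Moreover, any solutions $\bar u_T$ of* (P$_T$)*, with states $\bar y_T$, satisfy*

$$\liminf_{T\to\infty}\frac1T\int_Q|\partial_t\bar y_T|^2\,dx\,dt>0,\qquad\liminf_{T\to\infty}\frac1T\int_Q|\bar u_T-\langle\bar u_T\rangle|^2\,dx\,dt>0.\tag{18}$$

Being open, $\mathcal O$ contains smooth targets. By (18), the optimal controls do not approach time-independent controls in the mean, even if these are allowed to depend on $T$. We do not claim that the optimal controls are themselves periodic.

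**Remark 2.** Both the nonlinearity and the sparsity term are needed for (17). For linear $a$ this follows from Theorem 3.1. For $\alpha=0$ it is the observation used in [12]: expanding the square of $u=\partial_ty+(-\Delta y+a(y))$ gives $J_T(u)\ge T\min\text{(P}_*)-C$.

**Remark 3.** We have

$$\|u\|_{L^1(Q)}\le\sqrt T\,\|u\|_{L^2(0,T;L^1(\Omega))}\le\sqrt T\,\|u\|_{L^1(\Omega;L^2(0,T))},$$

with equalities for time-independent $u$. So (17) also holds for the infima obtained with the other two sparsity functionals of [6], scaled in this way.

We first recall some standard facts. By a *periodic control* we mean a time-periodic $u\in L^\infty(\Omega\times\mathbb R)$. It has a unique periodic state. Indeed, the period map is a contraction in $L^2(\Omega)$ by (3), and it preserves the set $\{|y|\le\|u\|_{L^\infty}(-\Delta)^{-1}1\}$. If controls with a common period converge weakly* in $L^\infty$, their periodic states are uniformly bounded and converge in $L^2$ over one period, by the Aubin–Lions lemma.

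For periodic functions, $\langle\cdot\rangle$ denotes the average over one period. A *steady control* is any $u\in L^2(\Omega)$, with the state given by (2).

Let $Y$ and $\phi$ be given. For a periodic or steady control $u$ with state $y=Y+w$, define

$$\mathcal E_\phi(u)=\int_\Omega\Big(\frac12\langle w^2\rangle-\phi\langle R(w)\rangle+\alpha\langle u^2\rangle^{1/2}+\phi\langle u\rangle\Big)dx.$$

If we take $y_d=Y-A_Y\phi$, Lemma 2.3 shows that

$$\mathcal I(u):=\int_\Omega\Big(\frac12\langle(y-y_d)^2\rangle+\alpha\langle u^2\rangle^{1/2}\Big)dx=\mathcal E_\phi(u)+\text{const}.\tag{19}$$

So we look for $Y$ and $\phi$ such that $\mathcal E_\phi$ is smaller at some periodic control than its infimum over all steady controls.

### 4.1. A point source separates steady and periodic states.

A rapidly oscillating point source produces a state concentrated in a small punctured ball. The next lemma will show that a steady source cannot do so at the relevant amplitudes. We write $B_r$ for the ball of radius $r$ centered at the origin.

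**Lemma 4.2.** *For every $\rho>0$ there exists $C_0$ with the following property. If $0<r\le\rho/4$ and $K\subset B_r\setminus\{0\}$ is compact, then there is $\varepsilon_1\in(0,\operatorname{dist}(0,K))$ such that*

$$\|z\|_{L^2(K)}\le C_0\sqrt r\,\big(\|z\|_{L^2(B_{\rho/2})}+\|\Delta z\|_{L^1(B_{\rho/2}\setminus B_{\varepsilon_1})}\big)\qquad\forall z\in H^2(B_{\rho/2}).$$

*Proof.* Put $B=B_{\rho/2}$ and consider any sequence with $\|z_k\|_{L^2(B)}+\|\Delta z_k\|_{L^1(B\setminus B_{1/k})}=1$. Along a subsequence, $z_k\rightharpoonup z$ in $L^2(B)$, and $1_{B\setminus B_{1/k}}\Delta z_k$ converges weakly* to a measure $\pi$ of total variation at most one. Interior estimates bound $z_k$ in $W^{1,5/4}$ near $K$. Since $n\le3$, it follows that $z_k\to z$ strongly in $L^2(K)$.

The distribution $\Delta z-\pi$ is supported at the origin, and its norm in $H^{-2}(B)$ is bounded by a constant depending only on $\rho$ and $n$. Hence it is a multiple of $\delta_0$ if $n=2,3$, and a combination of $\delta_0$ and $\delta_0'$ if $n=1$. The coefficients are bounded in the same way.

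The fundamental solution $E$ of the Laplacian satisfies $\|E(\cdot-x)\|_{L^2(B_r)}\le C\sqrt r$ for all $x\in B$. For $n=1$ the same holds for $E'$. The function $z$ is the potential of $\Delta z$ plus a harmonic function with bounded $L^2(B)$ norm. Therefore $\|z\|_{L^2(B_r)}\le C_1\sqrt r$, with $C_1$ depending only on $\rho$ and $n$. The lemma follows by contradiction, with $C_0=2C_1$. □

**Lemma 4.3.** *Under the hypotheses of Theorem 4.1, there exist $Y\in C_c^2(\Omega)$, an open set $\omega\subset\Omega$, numbers $\sigma,\beta>0$ and $\phi_0\in C_c^\infty(\Omega)$, with $\phi_0=0$ in $\omega$ and $|\phi_0|\le\alpha-\beta$, such that the following statements hold.*

1. *Every steady control satisfies*
$$\int_\Omega\phi_0R(w)\,dx\le\Big(\frac12-\sigma\Big)\|w\|^2+\beta\int_{\Omega\setminus\omega}|u|\,dx.\tag{20}$$
2. *Some periodic control vanishing outside $\omega$ satisfies*
$$\mathcal G(u):=\int_\Omega\Big(\frac12\langle w^2\rangle-\phi_0\langle R(w)\rangle\Big)dx<0.\tag{21}$$

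*Proof.* Choose $s_0,b\in\mathbb R$ with $|b|<\alpha$ and $b\,a''(s_0)>1$. Under (G1) we also require $|b|\kappa_\infty<1$, which is possible because $\kappa_\infty<\kappa$. Under (G2) we require $|b|<\alpha/2$, which is possible because $\kappa=\infty$. Put $\beta=\alpha-|b|$.

We may assume that $0\in\Omega$. We solve $Y''=a(Y)$, $Y(0)=s_0$, $Y'(0)=0$ in the variable $x_1$ and multiply by a cutoff function. This gives $Y\in C_c^2(\Omega)$ and $\rho\in(0,1)$ with $\bar B_\rho\subset\Omega$ such that

$$U=0\quad\text{and}\quad b\,a''(Y)>1\qquad\text{in }\bar B_\rho.$$

We take

$$\phi_0=b\eta,\qquad\omega=B_\varepsilon\cup(\Omega\setminus\bar B_\rho),$$

where $r\le\rho/4$, $\eta\in C_c^\infty(B_r\setminus\{0\})$, $0\le\eta\le1$ and $\varepsilon<\varepsilon_1$. Here $\varepsilon_1$ is given by Lemma 4.2 for $K=\operatorname{supp}\eta$.

In Steps I and II we find $r$ such that, for every such $\eta$, (20) holds when $\varepsilon$ is small enough. There we write $V=\int_{\Omega\setminus\omega}|u|\,dx$, and the constants do not depend on $r,\eta,\varepsilon$ or $u$.

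*Step I. Proof of* (20) *under* (G1). Since $|b|\kappa_\infty<1$, there is $\sigma\in(0,1/4)$ such that, for all real $w$ and uniformly in $x$,

$$|R(w)|\le Cw^2,\qquad|b|\,|R(w)|\le\Big(\frac12-2\sigma\Big)w^2+C.$$

Suppose that (20) fails for some $u$. The second inequality gives $\sigma\|w\|^2+\beta V\le Cr^n$. Thus $\|w\|\le1$ and $V\le1$ if $r$ is small.

In $B_\rho$ we have $\Delta w=a'(Y)w+R(w)-u$. Therefore $\|\Delta w\|_{L^1(B_{\rho/2}\setminus B_{\varepsilon_1})}\le C\|w\|+V$, and Lemma 4.2 yields

$$\int_\Omega\phi_0R(w)\,dx\le C\|w\|_{L^2(K)}^2\le Cr\big(\|w\|^2+V\big).$$

For small $r$ this implies (20), a contradiction.

*Step II. Proof of* (20) *under* (G2). We use two classical facts about continuous solutions of $-\Delta y+a(y)=0$ in dimension three, both valid under (G2); see [4].

- A solution in an open set $O$ satisfies the Keller–Osserman bound $|y(x)|\le C_a(1+\operatorname{dist}(x,\partial O)^{-1})$, with $C_a$ depending only on $a$.
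- By the Brezis–Véron theorem, a solution in a punctured ball extends to a solution in the whole ball.

Let $M=C_a(1+2/\rho)+1$. We claim that, for small $\varepsilon$, every solution in $B_\rho\setminus\bar B_\varepsilon$ is bounded by $M$ on $B_{\rho/2}\setminus B_{\varepsilon_1}$. Otherwise, by the first fact, a sequence of counterexamples with $\varepsilon\to0$ has a subsequence converging locally uniformly in $B_\rho\setminus\{0\}$. Its limit extends to a solution in $B_\rho$, which is bounded by $M-1$ on $\bar B_{\rho/2}$. This is a contradiction.

Let $\tilde y=Y+\tilde w$ be the steady state of the control $1_\omega u$. The claim applies to $\tilde y$, so

$$|\tilde w|\le C,\qquad|R(\tilde w)|\le C\tilde w^2,\qquad|\Delta\tilde w|\le C|\tilde w|\qquad\text{on }B_{\rho/2}\setminus B_{\varepsilon_1}.$$

The $L^1$ contraction estimate [3] gives $\|a(y)-a(\tilde y)\|_{L^1(\Omega)}\le V$. Comparison with the Poisson equation gives $\|y-\tilde y\|\le CV$. Hence, by Lemma 4.2,

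$$\|\tilde w\|_{L^2(K)}^2\le Cr\min\{1,\|\tilde w\|^2\}\le Cr\big(\|w\|^2+V\big).$$

Since $R(w)=R(\tilde w)+a(y)-a(\tilde y)-a'(Y)(y-\tilde y)$, we conclude that

$$\int_\Omega\phi_0R(w)\,dx\le Cr\big(\|w\|^2+V\big)+|b|V+Cr^{3/2}V.$$

As $|b|<\beta$, this is (20) with $\sigma=1/4$ when $r$ is small.

*Step III. Proof of* (21). The radius $r$ is now fixed. For $\xi>0$, the operator $(i\xi+A_Y)^{-1}$ has norm at most $1/\xi$ on $L^2(\Omega)$. By transposition it maps the dual of $H^2(\Omega)\cap H_0^1(\Omega)$ continuously into $L^2(\Omega)$. Since $n\le3$, we may define $Z_\xi=(i\xi+A_Y)^{-1}\delta_0\in L^2(\Omega)$.

Let $E_\xi(x)=\xi^{(n-2)/2}E_1(\sqrt\xi\,x)$ be the decaying fundamental solution of $i\xi-\Delta$. Its $L^2(\mathbb R^n)$ norm is $c\,\xi^{(n-4)/4}$. Outside any neighborhood of the origin, $E_\xi$ and $\nabla E_\xi$ are exponentially small in $\sqrt\xi$. Take $\zeta\in C_c^\infty(B_r)$ equal to one near the origin. Then

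$$(i\xi+A_Y)(\zeta E_\xi-Z_\xi)=a'(Y)\zeta E_\xi-2\nabla\zeta\cdot\nabla E_\xi-E_\xi\Delta\zeta,$$

so $\|Z_\xi-\zeta E_\xi\|\le C\xi^{-1}\|\zeta E_\xi\|$ for large $\xi$. Consequently, $\|Z_\xi\|_{L^2(\Omega\setminus B_r)}/\|Z_\xi\|\to0$ as $\xi\to\infty$.

Since $\min_{\bar B_\rho}b\,a''(Y)>1$, we can fix $\xi$ such that

$$\int_\Omega\big(1-b\,a''(Y)1_{B_r}\big)|Z_\xi|^2dx<0.$$

By dominated convergence we can fix $\eta$ such that this remains true with $\eta$ in place of $1_{B_r}$. Then we fix $\varepsilon$ such that (20) holds. Finally, we take a mollifier $g\in C_c^\infty(B_\varepsilon)$ so close to $\delta_0$ that $Z=(i\xi+A_Y)^{-1}g$ satisfies

$$\int_\Omega(1-\phi_0a''(Y))|Z|^2dx<0.$$

For $s>0$, the control $u=U+s\,g\cos(\xi t)$ is periodic and vanishes outside $\omega$. Estimate (4), with the initial time sent to $-\infty$, gives $w=O(s)$ in $L^\infty$. Applied to $\partial_tw+A_Yw=s\,g\cos(\xi t)-R(w)$, it gives $w=s\operatorname{Re}(Ze^{i\xi t})+O(s^2)$. Hence

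$$\mathcal G(u)=\frac{s^2}4\int_\Omega(1-\phi_0a''(Y))|Z|^2dx+O(s^3),$$

which is negative for small $s$. □

### 4.2. Removing the cost of the oscillation.

The functional $\mathcal G$ ignores the cost of the control in $\omega$. We now modify $\phi_0$ inside $\omega$ so that this cost becomes negligible, while steady controls gain almost nothing from the modification.

**Lemma 4.4.** *With $Y$ as in Lemma 4.3, there exist $\phi\in C_c^\infty(\Omega)$, $\delta>0$ and a periodic control $\hat u$ such that*

$$\mathcal E_\phi(\hat u)\le-3\delta,\qquad\mathcal E_\phi(u)\ge-\delta\quad\text{for every steady control }u.$$

*Proof. Step I. Separation of signs.* For periodic controls put

$$\mathcal D(u)=\alpha\int_\Omega\big(\langle u^2\rangle^{1/2}-|\langle u\rangle|\big)dx.$$

Let $u_0$ be the control in (21) and $M_0=\|u_0\|_{L^\infty}$. For $M>M_0$, consider

$$u_0+M\,1_\omega\operatorname{sign}(\sin Nx_1).$$

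At almost every point of $\omega$, this control has temporal variance at most $M_0^2$ and a mean of modulus at least $M-M_0$. So its value of $\mathcal D$ is at most $\alpha|\Omega|M_0^2/(2(M-M_0))$, for every $N$. For fixed $M$, it converges weakly* to $u_0$ as $N\to\infty$.

We choose first $M$ and then $N$ large. Afterwards we set the control to zero outside sufficiently large compact subsets $K_\pm$ of $\omega\cap\{\pm\sin Nx_1>0\}$. Since $\mathcal G$ is sequentially weakly* continuous, we obtain a periodic control $u_1$ vanishing outside $K_+\cup K_-$, with

$$\pm u_1>0\ \text{ on }K_\pm,\qquad\mathcal G(u_1)+\mathcal D(u_1)=:-4\delta<0.$$

*Step II. Lower bound for steady controls.* Fix $\zeta_\pm\in C_c^\infty(\omega)$ with disjoint supports, $0\le\zeta_\pm\le1$ and $\zeta_\pm=1$ on $K_\pm$. For a smooth function $\chi$ with $0\le\chi\le1$, set

$$\psi=\alpha\chi(\zeta_--\zeta_+),\qquad\phi=\phi_0+\psi.$$

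We claim that there is $\varepsilon_0>0$ such that $\mathcal E_\phi\ge-\delta$ on steady controls whenever $\|\chi\|\le\varepsilon_0$. The constants below do not depend on $\chi$ or $u$.

Let $u=u^+-u^-$ be a steady control and let $k>0$. Kato's inequality for $(y-k)^+$, tested with $\zeta_-$, gives

$$\int_{\{y>k\}}\zeta_-a(y)\,dx\le\int_\Omega\zeta_-u^+dx+\int_\Omega(y-k)^+\Delta\zeta_-\,dx\le\int_\Omega\zeta_-u^+dx+\frac Ck\|y\|^2.$$

In the same way,

$$\int_{\{y<-k\}}\zeta_+|a(y)|\,dx\le\int_\Omega\zeta_+u^-dx+\frac Ck\|y\|^2.$$

We have $a(y)\le a(k)$ on $\{y\le k\}$ and $-a(y)\le|a(-k)|$ on $\{y\ge-k\}$. Also, $|R(w)-a(y)|\le C(1+|w|)$. Altogether,

$$\int_\Omega\psi R(w)\,dx\le\alpha\int_\Omega(\zeta_-u^++\zeta_+u^-)\,dx+\frac Ck(1+\|w\|^2)+C_k\|\chi\|(1+\|w\|).$$

Because $\zeta_++\zeta_-\le1$ and $|\phi_0|\le\alpha-\beta$,

$$\alpha|u|+\phi u\ge\alpha(\zeta_-u^++\zeta_+u^-)\ \text{ in }\omega,\qquad\alpha|u|+\phi u\ge\beta|u|\ \text{ in }\Omega\setminus\omega.$$

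Combining these inequalities with (20), we find

$$\mathcal E_\phi(u)\ge\sigma\|w\|^2-\frac Ck(1+\|w\|^2)-C_k\|\chi\|(1+\|w\|).$$

The claim follows by taking first $k$ large and then $\varepsilon_0$ small. Let $Y+w_1$ be the periodic state of $u_1$. Decreasing $\varepsilon_0$, we may also assume that $\alpha\varepsilon_0\|\langle R(w_1)\rangle\|<\delta$.

*Step III. The periodic control.* Take a smooth $1$-periodic function $\chi_0:\mathbb R\to[0,1]$ that equals one on some interval and satisfies $|\Omega|\int_0^1\chi_0^2<\varepsilon_0^2$. Take a bounded $1$-periodic function $h\ge0$ with mean one that vanishes outside $\{\chi_0=1\}$. For $j\in\mathbb N$, set

$$\chi(x)=\chi_0(jx_1),\qquad\hat u(x,t)=h(jx_1)\,u_1(x,t).$$

For large $j$ we have $\|\chi\|\le\varepsilon_0$, so Step II applies.

At the points of $K_\pm$ where $\hat u\ne0$ we have $\phi=\mp\alpha$ and $\pm\hat u>0$. Therefore $\phi\langle\hat u\rangle=-\alpha|\langle\hat u\rangle|$ in $\Omega$. If $Y+\hat w$ is the periodic state of $\hat u$, this gives

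$$\mathcal E_\phi(\hat u)=\mathcal G(\hat u)+\mathcal D(\hat u)-\int_\Omega\psi\langle R(\hat w)\rangle\,dx\le\mathcal G(\hat u)+\mathcal D(\hat u)+\alpha\varepsilon_0\|\langle R(\hat w)\rangle\|.$$

As $j\to\infty$, $\hat u$ converges weakly* to $u_1$. Hence $\mathcal G(\hat u)\to\mathcal G(u_1)$ and $\langle R(\hat w)\rangle\to\langle R(w_1)\rangle$ in $L^2(\Omega)$. The integrand of $\mathcal D(\hat u)$ is $h(jx_1)$ times that of $\mathcal D(u_1)$, so $\mathcal D(\hat u)\to\mathcal D(u_1)$ too. Thus $\mathcal E_\phi(\hat u)\le-3\delta$ for large $j$. □

*Proof of Theorem 4.1.* For the target $Y-A_Y\phi$, identity (19) and Lemma 4.4 give

$$\mathcal I(\hat u)\le\inf\{\mathcal I(u):u\text{ steady}\}-2\delta.$$

For each fixed control, $(2\mathcal I)^{1/2}$ is a $1$-Lipschitz function of $y_d\in L^2(\Omega)$. So both sides are continuous in $y_d$, and the inequality holds with $3\delta/2$ in place of $2\delta$ for all $y_d$ in an open ball $\mathcal O$. Choose $\nu_0>0$ with $\nu_0\int_\Omega\langle\hat u^2\rangle\,dx\le\delta$.

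Let $y_d\in\mathcal O$ and $0<\nu\le\nu_0$. By (3), the solution of (1) with control $\hat u$ approaches the periodic state exponentially, whatever $y_0$ is. Since $J_*\ge\mathcal I$ on steady controls,

$$\lim_{T\to\infty}\frac1TJ_T(\hat u)=\mathcal I(\hat u)+\frac\nu2\int_\Omega\langle\hat u^2\rangle\,dx\le\min\text{(P}_*)-\delta.$$

This proves (17).

It remains to prove (18). Averages are again taken over $(0,T)$. By (17), $\frac1T\|\bar u_T\|_{L^2(Q)}^2$ and $\frac1T\|\bar y_T\|_{L^2(Q)}^2$ stay bounded as $T\to\infty$.

For almost every $t$, $\bar y_T(t)$ is the steady state of the control $\bar u_T(t)-\partial_t\bar y_T(t)$. We average the corresponding values of $J_*$ and use $\langle|\bar u_T|\rangle\le\langle\bar u_T^2\rangle^{1/2}$. This gives

$$\min\text{(P}_*)\le\frac1TJ_T(\bar u_T)+C\big(X_T^{1/2}+X_T\big)\tag{22}$$

with $X_T=\frac1T\|\partial_t\bar y_T\|_{L^2(Q)}^2$. Together with (17), this proves the first inequality in (18).

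Finally, let $z_T$ be the steady state of $\langle\bar u_T\rangle$, which stays bounded in $L^2(\Omega)$. Now put $X_T=\frac1T\big(1+\|\bar u_T-\langle\bar u_T\rangle\|_{L^2(Q)}^2\big)$. By (3), $\frac1T\|\bar y_T-z_T\|_{L^2(Q)}^2\le CX_T$. Estimating $J_*(\langle\bar u_T\rangle)$ by means of this bound and Jensen's inequality, we obtain (22) with the new $X_T$. The second inequality in (18) follows. □
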